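# Smallest first eigenvalue in sparse symmetric matrices: influences of degree arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small can the first (largest) eigenvalue of a large sparse symmetric matrix be when only its degree distribution is prescribed? We study matrices with nonzero entries $\pm1$ on locally tree-like networks. A fraction $p$ of the nodes has degree $c_2$ and the rest have degree $c_1$, where $3\le c_1<c_2$ are fixed. For every $p$, the minimum over networks and signs is at most the band edge in the effective medium approximation of Kabashima and Takahashi. We prove that this bound gives the exact leading correction, including its constant, as $p\to1$, and also as $p\to0$ if $c_2\le2(c_1-1)$. As $p\to0$, the correction is of order $p$ below this threshold and of order $p^{2/3}$ at it. Above the threshold the bound is not sharp, and we find the true exponent. As an application, consider large graphs of bounded degree with minimum degree at least $3$ and average degree $3+\delta$. Their least possible second adjacency eigenvalue is $2\sqrt2+(3\sqrt2+o(1))(\delta/12)^{2/3}$ as $\delta\to0$.

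## 1. Introduction

The extreme eigenvalues of sparse matrices control the stability of disordered systems, the mixing of random walks and the performance of spectral algorithms. For networks of constant degree $c$, the Alon–Boppana bound [1] identifies $2\sqrt{c-1}$ as the smallest possible spectral edge, and random networks attain it asymptotically [2].

Degree fluctuation separates the typical networks from the best ones. Building on studies of the eigenvalue density [3, 4], Kabashima and Takahashi [5] examined matrices with two degrees $c_1<c_2$. They computed a band edge $\Lambda_{\rm BEA}$ by the effective medium approximation. They also argued that typical samples exceed it, because aggregations of nodes of the larger degree raise the first eigenvalue to at least $2\sqrt{c_2-1}-o(1)$. This suggests the converse question. If the degrees are arranged as favourably as possible, how low can the first eigenvalue go, and is $\Lambda_{\rm BEA}$ related to the answer?

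The closest earlier results are lower bounds for the spectral radius $\rho$ of the universal covering tree, due to Hoory [6] and Jiang [7]; see [8] for unimodular networks. Let $r_1,r_2$ be the fractions of link ends at nodes of degree $c_1,c_2$. The stronger of the two bounds, that of Jiang, reads

$$\rho\ge 2r_1\sqrt{c_1-1}+2r_2\sqrt{c_2-1}.\tag{1}$$

It is attained by regular and by bipartite biregular networks. In the other direction, Marcus, Spielman and Srivastava [9–11] constructed networks with small eigenvalues by interlacing families. For prescribed degree sequences, Cohen and Maor obtained a free-probability existence bound for the *normalized* adjacency matrix, and showed that it is not an Alon–Boppana bound in general (see [12, section 4.1]).

We answer the question asymptotically when either degree is rare. The general upper bound adapts the method of [10], and is an unnormalized counterpart of the result of Cohen and Maor. Our main contribution is a set of matching lower bounds. They show that the effective medium approximation describes the *best* arrangement to leading order, except when an isolated node of the rare degree carries a bound state. In that case a periodic arrangement does better.

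Section 2 defines the problem and states the results. Section 3 prepares the tools. Section 4 gives two constructions, and section 5 proves the lower bounds. Section 6 is a summary, and two lemmas are proved in the appendices.

## 2. Model definition

Fix integers $3\le c_1<c_2$, and abbreviate

$$c=c_1,\qquad d=c_2,\qquad q=c-1 .$$

We consider simple graphs whose degrees are $c$ or $d$, and call the nodes of degree $d$ *hubs*. A matrix $J$ of the model is symmetric, with $J_{ij}=\pm1$ on links and $J_{ij}=0$ elsewhere. Its largest eigenvalue is $\Lambda(J)$.

A sequence of graphs is *locally tree-like* if, for each $r$, the fraction of nodes whose ball of radius $r$ contains a cycle tends to zero. For $0<p<1$, define

$$\Lambda_*(p)=\inf\ \liminf_{n\to\infty}\Lambda(J^{(n)}).$$

The infimum is over sequences of matrices whose graphs are locally tree-like, with size tending to infinity and hub fraction tending to $p$. The graphs need not be connected. Some restriction on cycles is necessary, since a union of cliques with all signs negative has $\Lambda=1$.

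We define $\mu_*(p)$ in the same way for the second largest eigenvalue $\lambda_2$ of the unsigned adjacency matrix, but with no restriction on cycles.

Two quantities from [5] will appear. Put $r_2=1-r_1=pd/((1-p)c+pd)$. The band edge $\Lambda_{\rm BEA}(p)$ is the infimum of those $\lambda$ for which some $a\in(0,1)$ satisfies

$$\lambda>da,\qquad \frac{r_1}{\lambda-ca}+\frac{r_2}{\lambda-da}\le\frac{a}{1-a^2}.\tag{2}$$

Equality in (2) is the effective medium equation of [5, section 5.1]. For $d>2q$, a single hub in a $c$-regular tree has a bound state [5, section 4.2], at

$$\Lambda_{\rm def}=d\,a_{\rm def}=\frac1{a_{\rm def}}+q\,a_{\rm def},\qquad a_{\rm def}=(d-q)^{-1/2}.\tag{3}$$

**Theorem 1.** For every $0<p<1$, both $\Lambda_*(p)$ and $\mu_*(p)$ are at most $\Lambda_{\rm BEA}(p)$.

Below, $C$ denotes positive constants depending only on $c$ and $d$. We write $x\asymp y$ for $y/C\le x\le Cy$. Set

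$$\gamma(k,l)=\frac{(k-2)\,l\,(l-k)}{k\,(2k-2-l)\sqrt{k-1}},\qquad \beta=\frac{\ln(d-q)}{\ln q}-\frac12 .$$

**Theorem 2.** Let $3\le c<d$ be fixed.

(i) If $d<2q$, then as $p\to0$,
$$\Lambda_*(p)=2\sqrt q+(\gamma(c,d)+o(1))\,p .$$

(ii) If $d=2q$, then as $p\to0$,
$$\Lambda_*(p)=2\sqrt q+(3\sqrt q+o(1))\left(\frac{(q-1)^2\,p}{2cq}\right)^{2/3}.$$

(iii) If $d>2q$, then $\beta>1/2$, and as $p\to0$,
$$\Lambda_*(p)-\Lambda_{\rm def}\asymp p^{\beta},\qquad \Lambda_{\rm BEA}(p)-\Lambda_{\rm def}\asymp p^{1/2}.$$

(iv) For every $d$, as $p\to1$,
$$\Lambda_*(p)=2\sqrt{d-1}+(\gamma(d,c)+o(1))(1-p).$$

The formulas in (i), (ii) and (iv) also hold for $\mu_*(p)$ and $\Lambda_{\rm BEA}(p)$.

The proof also yields a sharp Alon–Boppana bound that does not assume a bimodal distribution.

**Corollary 3.** Fix $c\ge3$. Consider sequences of simple graphs with size tending to infinity, bounded maximum degree, minimum degree at least $c$, and average degree tending to $c+\delta$. As $\delta\downarrow0$, the infimum of $\liminf\lambda_2$ over these sequences is

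$$2\sqrt2+(3\sqrt2+o(1))\left(\frac{\delta}{12}\right)^{2/3}\qquad\text{if } c=3,$$

$$2\sqrt{c-1}+\left(\frac{(c-2)(c+1)}{c(c-3)\sqrt{c-1}}+o(1)\right)\delta\qquad\text{if } c\ge4 .$$

## 3. Analytical bases: covering trees and the cavity method

### 3.1. Covering trees

For a tree $T$ of bounded degree, let $\rho(T)$ be the norm of its adjacency operator $A_T$. For a finite multigraph $H$, let $\rho(\widetilde H)$ be the largest such norm among the universal covers of its components. A loop contributes $2$ to the degree and to the diagonal entry. We write $\lambda_1$ for the largest adjacency eigenvalue of a finite graph, and use three standard facts.

- **(T1)** If $f>0$ and $A_Tf\le\lambda f$, then $\rho(T)\le\lambda$ (Schur's test). For $\lambda>\rho(T)$, each column of $(\lambda-A_T)^{-1}$ is such an $f$.
- **(T2)** A ball in a universal cover has $\lambda_1$ at most that of the ball below it, because closed walks project injectively [13; 7, lemma 3].
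- **(T3)** For $r\ge2$, $\rho(T)$ is at most $r/(r-1)$ times the supremum of $\lambda_1$ over balls of radius $r$.

To see (T3), root $T$ and delete the links whose depth is congruent to $s$ modulo $r$. Every remaining component lies in a ball of radius $r$. The $r$ resulting operators sum to $(r-1)A_T$.

A random rooted tree $(T,o)$ is *unimodular* [14] if

$$\mathbb E\sum_x\phi(T,o,x)=\mathbb E\sum_x\phi(T,x,o)\tag{4}$$

for every nonnegative measurable $\phi$ that is invariant under isomorphisms. The next lemma, proved in appendix A, reduces the problem to trees.

**Lemma 4.**

(a) Let $H_n$ be simple graphs of bounded degree, with size tending to infinity and converging degree distribution. Suppose that $\lambda_2(H_n)\to\rho$, or that the $H_n$ are locally tree-like and carry signs with $\Lambda\to\rho$. Then there is a unimodular tree whose root has the limiting degree distribution and which satisfies $\rho(T)\le\rho$ almost surely.

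(b) Let $H$ be a finite multigraph with degrees $c,d$. There are matrices of the model with the same hub fraction, arbitrarily large girth and $\Lambda\le\rho(\widetilde H)$. For each $\varepsilon>0$, there are also arbitrarily large simple graphs with these degrees and this hub fraction for which $\lambda_2\le\max\{\lambda_2(H),\rho(\widetilde H)\}+\varepsilon$.

### 3.2. Cavity method

Let $(T,o)$ be unimodular with $\rho(T)\le\rho<\lambda$ almost surely. Put $G_i=(\lambda-A_T)^{-1}_{ii}$. For neighbours $i,j$, let $a_{j\to i}$ be the corresponding resolvent entry at $j$ after the link $ij$ is removed. These are the cavity biases of [5], and they obey

$$\frac1{G_i}=\lambda-\sum_{j\in\partial i}a_{j\to i},\qquad \frac1{a_{i\to j}}=\lambda-\sum_{l\in\partial i\setminus j}a_{l\to i}.\tag{5}$$

All of them lie in $[1/\lambda,\,1/(\lambda-\rho)]$. They are sums over closed walks, so they increase when the tree is enlarged.

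At a node $i$ of degree $k$, write $a_j=a_{j\to i}$ and $b_j=a_{i\to j}$. By (5), $G_i=b_j/(1-a_jb_j)$ and $G_j=a_j/(1-a_jb_j)$, where $a_jb_j<1$. We regard

$$F_{ij}=G_i-G_j=\frac{b_j-a_j}{1-a_jb_j}=(1-a_j^2)G_i-a_j\tag{6}$$

as a current from $i$ to $j$. Its divergence is

$$D_i=\sum_jF_{ij}=G_i\Big(k-\lambda\sum_ja_j+\sum_{j\ne l}a_ja_l\Big),\tag{7}$$

where the last sum is over ordered pairs. By (4), every bounded antisymmetric current has divergence of mean zero. In particular,

$$\mathbb E D_o=0.\tag{8}$$

If all incoming biases equal $a$, then (7) becomes

$$\mathcal D_k(a,\lambda)=k\,\frac{1-\lambda a+(k-1)a^2}{\lambda-ka}.$$

The second inequality in (2) is equivalent to

$$(1-p)\,\mathcal D_c(a,\lambda)+p\,\mathcal D_d(a,\lambda)\le0.\tag{9}$$

Thus the effective medium equation is the exact law (8), evaluated as if the biases did not fluctuate. We control their fluctuations with a logarithmic test function, a device familiar from Moser's proof of the Harnack inequality. Write $x^\pm=\max(\pm x,0)$.

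**Lemma 5.** Suppose that $g_i={\rm const}+G_i$, or that $g_i={\rm const}-G_i$, and that $g$ takes values in $[g_-,g_+]$ with $g_->0$. Then

$$\mathbb E\sum_{j\in\partial o}\frac{F_{oj}^2}{\max(g_o,g_j)}\le2\ln\frac{g_+}{g_-}\ \mathbb E D_o^- .$$

*Proof.* Each summand is at most $(g_o-g_j)\ln(g_o/g_j)$. By (4), the expected sum of these terms is $\pm2\,\mathbb E[D_o\ln g_o]$. By (8), we may replace $\ln g_o$ with $\ln(g_o/g_-)$, and $\mathbb ED_o^+=\mathbb ED_o^-$. ∎

## 4. Two constructions

### 4.1. Effective medium construction

For a symmetric $n\times n$ matrix $X$ and $w>0$, let $\mathcal K_X(w)$ be the solution $x$ of $n^{-1}{\rm tr}\,(x-X)^{-1}=w$ that lies above the spectrum. A hat denotes compression to the orthogonal complement of the all-ones vector $\mathbf 1$.

We use the following result of Marcus, Spielman and Srivastava. For symmetric $m\times m$ matrices $B,M$ and $w>0$, there is a permutation matrix $P$ such that

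$$u^{\rm T}(B+PMP^{\rm T})u\le\big(\mathcal K_{\hat B}(w)+\mathcal K_{\hat M}(w)-1/w\big)|u|^2\qquad\text{for all }u\perp\mathbf 1.\tag{10}$$

This is theorems 2.7, 3.4 and 4.1 and lemma 3.5 of [10], applied to $\hat B$ and $\hat M$ extended by a sufficiently negative eigenvalue on $\mathbf 1$.

*Proof of theorem 1.* Fix $\lambda>\Lambda_{\rm BEA}(p)$ and an $a$ for which (2) is strict. Put $w=a/(1-a^2)$. Take degrees $k_1,\dots,k_N\in\{c,d\}$ with even sum $m$, and with hub fraction tending to $p$ as $N\to\infty$.

Let $S$ be the $m\times N$ incidence matrix between half-links and nodes, so that $K=S^{\rm T}S={\rm diag}(k_i)$. Let $M$ be the matrix of a perfect matching of the half-links. For large $L$, set

$$B=-\lambda SK^{-2}S^{\rm T}-L\,(I-SK^{-1}S^{\rm T}).$$

Then $S^{\rm T}BS=-\lambda I$, and the eigenvalues of $B$ are the numbers $-\lambda/k_i$ and $-L$. They all lie below $-a$. As $N$ and $L$ grow, $m^{-1}{\rm tr}\,(-a-B)^{-1}$ tends to the left side of the second inequality in (2). Cauchy interlacing therefore gives $\mathcal K_{\hat B}(w)\le-a$ for large $N$ and $L$.

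The eigenvalues of $\hat M$ are $\pm1$, and fewer than half are positive. Hence $\mathcal K_{\hat M}(w)\le1/a$. Since $1/a-a-1/w=0$, the right side of (10) is nonpositive.

The matrix $A=S^{\rm T}PMP^{\rm T}S$ is the adjacency matrix of a multigraph $H_N$ with degrees $k_i$. Taking $u=Sv$ in (10) gives

$$v^{\rm T}Av\le\lambda|v|^2\qquad\text{whenever }\sum_ik_iv_i=0.$$

In particular, $\lambda_2(H_N)\le\lambda$.

A unit vector supported on a ball of fixed radius has a component of size $O(N^{-1/2})$ along $(k_i)$. Thus all balls of that radius have $\lambda_1\le\lambda+o(1)$, uniformly. By (T2) and (T3), $\limsup\rho(\widetilde H_N)\le\lambda$. Lemma 4(b) completes the proof. ∎

We now obtain the upper bounds in theorem 2(i), (ii) and (iv) from (9). For $\lambda=2\sqrt q+\eta$ and $a=q^{-1/2}-u$, the numerator of $\mathcal D_c$ is $c(qu^2-\eta a)$.

*Case (i).* Take $u=0$. As $\eta\to0$,

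$$\mathcal D_c\sim-\frac{c\,\eta}{q-1},\qquad \mathcal D_d\to\frac{d(d-c)}{\sqrt q\,(2q-d)}.$$

So (9) holds with $\eta=(\gamma(c,d)+o(1))p$.

*Case (ii).* Take $u\asymp p^{1/3}$ and $\eta\asymp p^{2/3}$. Then $\mathcal D_d\sim(q-1)/(qu)$, and (9) holds with

$$\eta=(1+o(1))\Big(q^{3/2}u^2+\frac{(q-1)^2p}{cq\,u}\Big).$$

Minimizing over $u$ gives the stated value.

*Case (iv).* Take $a=(d-1)^{-1/2}$, and repeat case (i) with $c$ and $d$ interchanged.

We also verify the assertion about $\Lambda_{\rm BEA}$ in (iii). Let $\lambda=\Lambda_{\rm def}+\eta$ with $\eta$ small. The choice $a=a_{\rm def}$ gives $-\mathcal D_c\asymp\eta$ and $\mathcal D_d\asymp1/\eta$, so $\eta=Cp^{1/2}$ suffices.

Conversely, $\Lambda_{\rm def}<2\sqrt{d-1}$, so the numerator of $\mathcal D_d$ is bounded below by a positive constant. Hence (2) requires both $1/a+qa<\lambda$ and $a<\lambda/d$. These force $\eta>0$ and $|a-a_{\rm def}|\le C\eta$. Then $\mathcal D_c\ge-C\eta$ and $\mathcal D_d\ge1/(C\eta)$, so $\eta^2\ge p/C$.

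### 4.2. Defect crystal

Let $d>2q$ and $a=a_{\rm def}$, so that $qa^2<1$. A *cell* is a tree with levels $0,\dots,R$. Its root has $d$ children, and its other internal nodes have $q$ children.

Take two cells and join each pair of corresponding leaves by $q$ parallel links. The resulting multigraph has hub fraction $p_R\asymp q^{-R}$. In its universal cover $T_R$, the balls of radius $R$ about the hubs partition the nodes. We show that

$$\rho(T_R)\le\Lambda_{\rm def}+Cq^{-\beta R}\qquad\text{for large }R.\tag{11}$$

Note that $q^{-\beta}=\sqrt q\,a^2$. Put $t=q^{-R/2}$ and $\lambda=\Lambda_{\rm def}+Kq^{-\beta R}$, where $K$ is a large constant. Define

$$x_{R+1}=e=a+t,\qquad x_\ell=\frac1{\lambda-qx_{\ell+1}}\quad(1\le\ell\le R).$$

By induction and (3),

$$0<x_\ell\le a+\theta^{R+1-\ell}t,\qquad\theta=\frac{qa^2}{1-qat}.$$

For large $R$, $\theta$ is bounded away from $1$ and $\theta^R\le2(qa^2)^R$. Hence $\lambda-dx_1\ge(K-2d)q^{-\beta R}$. Next define

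$$\Gamma_0=\frac1{\lambda-dx_1},\qquad\Gamma_\ell=x_\ell+x_\ell^2\Gamma_{\ell-1},\qquad y_\ell=\frac1{x_\ell+1/\Gamma_{\ell-1}}.$$

These satisfy

$$1/\Gamma_\ell=1/x_\ell-y_\ell=\lambda-qx_{\ell+1}-y_\ell\qquad(1\le\ell\le R).\tag{12}$$

With $z=a+\theta t$, we have $z^{2R}\le2a^{2R}$ for large $R$. Therefore

$$\Gamma_R\le\frac z{1-z^2}+z^{2R}\Gamma_0\le\frac z{1-z^2}+\frac{2t}{K-2d}\le\frac e{1-e^2}.\tag{13}$$

The last step holds for large $K$ because $e-z=(1-\theta)t$.

Root $T_R$ at a hub, and define $f>0$ by moving away from the root. Multiply its value by $x_\ell$ on a step from level $\ell-1$ to $\ell$, by $y_\ell$ on a step from level $\ell$ to $\ell-1$, and by $e$ on a step between cells.

At the root, $Af/f=dx_1<\lambda$. At a node entered from within its own cell, the definitions and (12) give $Af/f=\lambda$. At a node entered from another cell, (12) and (13) give

$$Af/f=1/e+y_R+(q-1)e=\lambda-1/\Gamma_R+1/e-e\le\lambda .$$

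Now (T1) proves (11).

For small $p$, choose the largest $R$ with $p_R\ge p$. Take disjoint copies of the multigraph and of $K_{c+1}$, in proportions that make the hub fraction tend to $p$. The cover of $K_{c+1}$ has spectral radius $2\sqrt q<\Lambda_{\rm def}$. Lemma 4(b) then gives $\Lambda_*(p)\le\Lambda_{\rm def}+Cp^\beta$.

## 5. Lower bounds for general arrangements

By lemma 4(a), it suffices to bound $\rho$ from below for a unimodular tree with hub probability $p$ and $\rho(T)\le\rho$ almost surely. All estimates below are uniform over such trees.

Every such tree contains the $c$-regular tree, so $\rho\ge2\sqrt q$. For $\lambda>\rho$, put

$$\kappa=\sqrt{\lambda^2-4q},\qquad a_0=\frac{\lambda-\kappa}{2q},\qquad G^0=\frac1{\lambda-ca_0}.$$

Here $a_0$ and $G^0$ are the values for the $c$-regular tree, so $a_{j\to i}\ge a_0$ and $G_i\ge G^0$. We will use $\lambda=1/a_0+qa_0$ and $qa_0^2=1-\kappa a_0$.

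### 5.1. Rare hubs without a bound state

Let $d\le2q$ and $p\to0$. We may assume $\rho\le2\sqrt q+p^{1/2}$, since otherwise the lower bounds in (i) and (ii) already hold. Choose $\lambda=\rho+p^2$. Then

$$p\le\kappa\le Cp^{1/4},\qquad g_i:=G_i-G^0+\kappa\in[p,\,2p^{-2}].$$

The current $F$ will be enough for (i). At the threshold $d=2q$, however, the divergence at a hub is large and depends sensitively on its surroundings. We remove this dependence with a second antisymmetric current,

$$I_{ij}=F_{ij}\,W\big(\min(a_{i\to j},a_{j\to i})-a_0\big),\qquad W(t)=\Big(\frac\kappa{2q}-t\Big)^+ .$$

The key local estimates are proved in appendix B.

**Lemma 6.** For sufficiently small $\kappa$, there are numbers $Y_i\ge0$, determined by the biases at $i$ and vanishing unless $i$ has degree $c$, such that every node of degree $c$ satisfies

$$D_i\ge-\frac{cG^0\kappa^2}{4q}-C\kappa(Y_i+\kappa^2),\tag{14}$$

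$$\sum_jI_{ij}\ge-\frac{cG^0\kappa^3}{12\sqrt3\,q^2}-C\kappa^2(Y_i+\kappa^2),\tag{15}$$

$$\sum_j\frac{F_{ij}^2}{\max(g_i,g_j)}\ge\frac1C\,\frac{Y_i^2}{Y_i+\kappa}.\tag{16}$$

At a node of degree $k>c$, the bracket in (7) is increasing in each $a_j$ on the region where all biases are at least $a_0$. Indeed, its partial derivatives are at least $2(k-c)a_0-\kappa>0$. Also $0<1/G_i\le\lambda-ka_0$. Hence

$$D_i\ge\frac{k(k-c)a_0^2}{\lambda-ka_0}>0.\tag{17}$$

Let $y=\mathbb EY_o$, which is finite by (16). By (14) and (17), $\mathbb ED_o^-\le C\kappa(y+\kappa)$. Lemma 5, inequality (16) and Jensen's inequality give

$$\frac{y^2}{y+\kappa}\le C\kappa\ln(1/p)\,(y+\kappa).$$

Since $\kappa\ln(1/p)\to0$, it follows that $y=o(\kappa)$. Thus the error terms in (14) and (15) are negligible on average. We also have

$$G^0\to\frac{\sqrt q}{q-1},\qquad\kappa^2\sim4\sqrt q\,(\lambda-2\sqrt q).\tag{18}$$

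*Case (i).* Inserting (14), (17) and (18) into (8) gives

$$p\,\frac{d(d-c)}{\sqrt q\,(2q-d)}\le(1+o(1))\,\frac c{q-1}\,(\lambda-2\sqrt q).$$

Since $\lambda-\rho=p^2$, this is the required lower bound.

*Case (ii).* At a hub, put $t_j=a_j-a_0\ge0$. Because $d=2q$, equation (5) reads

$$1/G_i=\kappa-\sum_jt_j .$$

Hence $G_i\ge1/\kappa$ and every $t_j\le\kappa$. By (6), $F_{ij}\ge(1-1/q-C\kappa)G_i>0$. In particular $a_j<b_j$, so the weight in $I_{ij}$ is $W(t_j)$. Moreover,

$$\sum_jW(t_j)\ge\kappa-\sum_jt_j=1/G_i .$$

The factor $G_i$ cancels, and every hub satisfies

$$\sum_jI_{ij}\ge1-1/q-C\kappa .$$

The mean divergence of $I$ is zero, so (15) yields

$$p\,\frac{q-1}q\le(1+o(1))\,\frac{cG^0\kappa^3}{12\sqrt3\,q^2}.$$

By (18), this is the lower bound in (ii).

### 5.2. Rare hubs with a bound state

Let $d>2q$ and $p\to0$. We may assume $\rho<\lambda\le\Lambda_{\rm def}+p^\beta$. By (T1), there is $f>0$ with $A_Tf\le\lambda f$.

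Let $m$ be the infimum of $f(x)/f(x')$ over ordered pairs of neighbours. Then $m\ge1/\lambda$, and the inequality for $f$ gives $\lambda\ge1/m+qm$. Hence $m\ge a_0$.

Root the tree at a hub $h$. For a node $x$ with parent $x'$, set $u(x)=f(x)-a_0f(x')\ge0$. With $k_x$ the degree of $x$, the inequality for $f$ becomes

$$u(x)\ge(k_x-c)\,a_0^2f(x)+a_0\sum_{y\text{ child of }x}u(y).$$

At the root it becomes $(\lambda-da_0)f(h)\ge\sum_{x\in\partial h}u(x)$. Iterating gives

$$(\lambda-da_0)f(h)\ge(d-c)\sum_{\text{hubs }h'\ne h}a_0^{\,{\rm dist}(h,h')+1}f(h').$$

Now apply the same inequality at each $h'$, keeping only the term of $h$. We obtain $\lambda\ge da_0$ and

$$(\lambda-da_0)^2\ge(d-c)^2a_0^2\sum_{\text{hubs }h'\ne h}a_0^{\,2\,{\rm dist}(h,h')}.\tag{19}$$

It remains to show that hubs cannot avoid one another. Let $n$ be the least integer with $pq^n\ge2$. Let $\nu_h$ be the law of the position after $n$ steps of the non-backtracking random walk from $h$, and put $Z(x)=\sum_{\text{hubs }h}\nu_h(x)$. By (4), $\mathbb EZ(o)=p$.

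The measures $\nu_h$ and $\nu_{h'}$ overlap only if ${\rm dist}(h,h')=2k$ with $k\le n$. In that case

$$\sum_x\nu_h(x)\nu_{h'}(x)\le q^{-n-k}.$$

Indeed, $\nu_{h'}\le q^{-n}$, and the walk from $h$ must pass through the midpoint, which has probability at most $q^{-k}$.

Let $N_k$ be the expected number of hubs at distance $2k$ from $o$, given that $o$ is a hub. Using (4) again,

$$p^2\le\mathbb EZ(o)^2\le pq^{-n}\Big(1+\sum_{k=1}^nq^{-k}N_k\Big).$$

Thus $\sum_{k=1}^n q^{-k}N_k\ge1$. Since $qa_0^4<1$, the sum in (19) has conditional mean at least $(qa_0^4)^n$.

The function $\lambda-da_0(\lambda)$ is increasing and vanishes at $\Lambda_{\rm def}$. Hence $\lambda\ge\Lambda_{\rm def}$, and

$$\lambda-da_0\le C(\lambda-\Lambda_{\rm def}),\qquad a_0=a_{\rm def}+O(p^\beta).$$

As $n=O(\ln(1/p))$, we have $(qa_0^4)^n\asymp p^{2\beta}$. So (19) gives $\lambda-\Lambda_{\rm def}\ge p^\beta/C$. Letting $\lambda\downarrow\rho$ completes (iii).

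### 5.3. Rare nodes of the smaller degree

Put $s=1-p\to0$, $Q=d-1$ and $\alpha=Q^{-1/2}$. We may assume $\rho<2\sqrt Q$. We first study the biases at $\lambda=2\sqrt Q$, and then estimate how far $\lambda$ can be lowered.

Comparison with the $d$-regular tree gives

$$t_j:=\alpha-a_j\ge0,\qquad G_i\le G^1:=\frac{\sqrt Q}{Q-1}.$$

At a hub, (7) becomes $D_i=G_i\sum_{j\ne l}t_jt_l\ge0$. At a node of degree $c$, the bracket in (7) decreases in each $a_j$ on $[0,\alpha]^c$, and $G_i\le1/(\lambda-c\alpha)$. Hence at such a node

$$D_i\ge-D_*,\qquad D_*=\frac{c(d-c)}{\sqrt Q\,(2Q-c)}.$$

Let $t_{\min}$ be the smallest $t_j$ at the root if the root is a hub, and zero otherwise. From (8),

$$\mathbb ED_o^-\le sD_*,\qquad dQ\,\mathbb E[G_ot_{\min}^2]\le sD_*.\tag{20}$$

Put $\Phi=\sum_j|F_{oj}|$ and $g_i=G^1-G_i+\sqrt s$. If the root is a hub, then (6) gives $t_j\le t_{\min}+\Phi$, and (5) gives $1/G_o=1/G^1+\sum_jt_j$. Together with (20), these imply $\mathbb Eg_o\le C(\sqrt s+\mathbb E\Phi)$. Lemma 5 and the Cauchy–Schwarz inequality now give

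$$(\mathbb E\Phi)^2\le Cs\ln(1/s)\,(\sqrt s+\mathbb E\Phi).$$

Therefore $\mathbb E\Phi=o(\sqrt s)$, and $\mathbb E[1/G_o]=1/G^1+o(1)$.

Let $\langle\cdot\rangle$ denote the average over directed links, that is, the expected sum over links into $o$ divided by the mean degree. By (4), it is invariant under reversal of the link. The preceding estimates and $(\mathbb Et_{\min})^2\le\mathbb E[G_ot_{\min}^2]\,\mathbb E[1/G_o]$ yield

$$\langle t\rangle\le(1+o(1))\sqrt{\frac{sD_*}{dQG^1}},\qquad\langle t^2\rangle=o(\sqrt s).\tag{21}$$

Now take $0<\varepsilon<2\sqrt Q-\rho$, and let $a+v$ denote the biases at $2\sqrt Q-\varepsilon$. At a node $i$ of degree $k$, (5) gives

$$v_{i\to j}=a_{i\to j}(a_{i\to j}+v_{i\to j})\Big(\varepsilon+\sum_{l\in\partial i\setminus j}v_{l\to i}\Big).$$

In particular, $v$ is bounded above and away from zero. By the arithmetic–geometric mean inequality, the last factor is at least

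$$(k-1)\prod_{l\in\partial i\setminus j}(v_{l\to i}+\varepsilon/Q)^{1/(k-1)}.$$

Taking logarithms, summing over $j$ and averaging gives

$$0\ge\langle\ln(k-1)\rangle+\Big\langle\ln\Big[a(a+v)\Big(1+\frac\varepsilon{Qv}\Big)\Big]\Big\rangle .$$

Here $\langle\ln(k-1)\rangle=-2\ln\alpha-O(s)$. Since $a\le\alpha$,

$$(a+v)\Big(1+\frac\varepsilon{Qv}\Big)\ge\big(\sqrt a+\sqrt{\varepsilon/Q}\big)^2\ge a\,(1+\sqrt{\varepsilon\alpha})^2 .$$

It follows that

$$\ln(1+\sqrt{\varepsilon\alpha})\le\langle\ln(\alpha/a)\rangle+O(s)=\langle t\rangle/\alpha+o(\sqrt s).$$

By (21),

$$\varepsilon\le(1+o(1))\,\frac{Q-1}d\,D_*\,s=(-\gamma(d,c)+o(1))\,s .$$

This proves the lower bound in (iv).

By lemma 4(a), all the lower bounds apply to $\mu_*$ as well. By theorem 1, they also apply to $\Lambda_{\rm BEA}$. Theorem 2 is proved. ∎

### 5.4. Comparison with earlier bounds

*Proof of corollary 3.* The upper bounds follow from theorem 2 with $d=c+1$ and $p=\delta$. For the lower bounds, apply lemma 4(a) and repeat section 5.1 with $\delta$ in place of $p$. Lemma 6 and (17) use only that all degrees are at least $c$.

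If $c=3$, a node of degree $k\ge5$ would require $\lambda>5a_0$, which fails for small $\kappa$. So the limiting tree has only degrees $3$ and $4$, and case (ii) applies.

If $c\ge4$, the right side of (17) is at least $k-c$ times its value at $k=c+1$. Since the mean of $k-c$ is $\delta$, the argument of case (i) gives the slope $\gamma(c,c+1)$. ∎

The table compares (1) with theorem 2 in three cases. Its entries are the leading corrections to the edge of the regular tree.

| $(c_1,c_2)$ | Limit | Bound (1) | Sharp value |
|---|---|---|---|
| $(3,4)$ | $p\to0$ | $0.85\,p$ | $0.81\,p^{2/3}$ |
| $(4,5)$ | $p\to0$ | $0.67\,p$ | $1.44\,p$ |
| $(3,4)$ | $p\to1$ | $-0.48\,(1-p)$ | $-0.29\,(1-p)$ |

For the pair $(3,7)$ simulated in [5], the optimum exceeds $7/\sqrt5$ by an amount of order $p^\beta$ as $p\to0$, where $\beta=\log_25-1/2\approx1.82$. The effective medium approximation gives the exponent $1/2$ instead.

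## 6. Summary

We studied the least first eigenvalue compatible with a bimodal degree distribution on locally tree-like networks. The effective medium band edge is always an upper bound for it. This bound gives the exact leading correction when nodes of the smaller degree are rare, and when hubs are rare and $c_2\le2(c_1-1)$. At the threshold the exponent is $2/3$, which appears in the sharp Alon–Boppana bound for graphs of minimum degree $3$ and average degree slightly above $3$. Beyond the threshold, a crystal of defects does better than the effective medium and attains the optimal order.

We have not determined the amplitude in theorem 2(iii), the order of $\mu_*(p)-\Lambda_{\rm def}$ in that regime, or the minimum at general intermediate $p$. It would also be interesting to know whether corollary 3 remains true when degrees below $c$ are allowed.

## Appendix A. A proof of lemma 4

(a) Root the universal cover of $H_n$ above a uniformly chosen node. These random trees are unimodular, and so is any subsequential local limit $(T,o)$ [14].

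Suppose that $\rho(T)>\rho$ with positive probability. Then, for some $r$ and $\varepsilon>0$, a positive fraction of the nodes of $H_n$ have a covering ball of radius $r$ with $\lambda_1>\rho+\varepsilon$, along the subsequence.

In the signed case, one of these nodes has a ball in $H_n$ that is itself a tree. A gauge transformation removes the signs on it, so $\Lambda>\rho+\varepsilon$. In the unsigned case, two of these nodes are at distance greater than $2r+1$. By (T2) and interlacing, $\lambda_2>\rho+\varepsilon$. Both conclusions contradict the hypothesis.

(b) Since free groups are residually finite, $H$ has finite covers of arbitrarily large girth. We choose them with the same number of sheets over each component, which preserves the hub fraction. By [9, theorem 5.3], every finite simple graph has a signing whose largest eigenvalue is at most the spectral radius of its universal cover. This proves the first assertion.

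For the second, take a uniformly random $n$-sheeted cover of $H$. By the theorem of Bordenave and Collins [15], with probability tending to one, all its eigenvalues other than those inherited from $H$ are at most $\rho(\widetilde H)+\varepsilon$. By the usual method of moments, its numbers of loops and double links have a joint Poisson limit. It is therefore simple with probability bounded away from zero. ∎

## Appendix B. A proof of lemma 6

Fix a node $i$ of degree $c$, and write $G=G_i$, $D=D_i$ and $F_j=F_{ij}$. Order the numbers $t_j=a_j-a_0$ so that $t_1\ge\dots\ge t_c\ge0$. Put $s_j=\sum_{l\ne j}t_l$, so that $s_1$ is the smallest of these sums. Equations (5) and (7) give

$$D=G\sum_jt_j(s_j-\kappa),\qquad b_j-a_0=\frac{a_0^2s_j}{1-a_0s_j},\qquad G-G^0=GG^0\sum_jt_j.\tag{B.1}$$

By (6), the weight in $I_{ij}$ is $W(t_j)$ when $F_j>0$, and $W(b_j-a_0)$ when $F_j<0$.

**The case $s_1>\kappa$.** Set $Y_i=0$. Then $D\ge0$. For small $\kappa$ we have $b_j-a_0\ge a_0^2\kappa\ge\kappa/(2q)$, so every negative $F_j$ has weight zero. All three inequalities follow.

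**The case $s_1\le\kappa$.** Set

$$\bar t=s_1/q,\qquad\tau=t_1-\bar t\ge0,\qquad Y=Y_i=G\tau .$$

For $j\ge2$, the numbers $t_j-\bar t$ are at most $\tau$ and sum to zero. Hence $|t_j-\bar t|\le\min(\kappa,q\tau)$.

The last identity in (B.1) reads $G-G^0=G^0(Y+cG\bar t)$. For small $\kappa$, it gives

$$0\le G-G^0\le C(Y+\kappa).\tag{B.2}$$

Expanding the first identity in (B.1), we find

$$D=G\Big[-c\bar t(\kappa-q\bar t)+\tau(2s_1-\kappa)-\sum_{j\ge2}(t_j-\bar t)^2\Big].$$

With (B.2), this yields

$$D=-cG^0\,\bar t(\kappa-q\bar t)+O\big(\kappa(Y+\kappa^2)\big).\tag{B.3}$$

Since $\bar t(\kappa-q\bar t)\le\kappa^2/(4q)$, inequality (14) follows.

Next, (6) gives

$$F_j-F_1=(t_1-t_j)\big(1+G(a_1+a_j)\big)\asymp G(t_1-t_j),$$

because $G\ge G^0$ and $a_0\le a_j<\lambda$. We have $t_1-t_c\ge\tau$ and $t_1-t_j\le c\tau$. The $F_j$ sum to $D$, so (B.3) implies

$$Y/C\le\max_j|F_j|\le C(Y+\kappa^2).\tag{B.4}$$

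By (B.2) and (B.4), $g_i$ and all the neighbouring $g_j$ are at most $C(Y+\kappa)$. This and the lower bound in (B.4) prove (16).

It remains to prove (15). From (B.1) and $qa_0^2=1-\kappa a_0$,

$$b_j-a_0\ge\bar t-C\kappa^2\quad\text{for all }j,\qquad b_1-a_0\le\bar t+C\kappa^2 .$$

The function $W$ is nonincreasing, convex and $1$-Lipschitz. We treat the terms of $\sum_jI_{ij}$ in three groups.

- Every negative $F_j$ has weight at most $W(\bar t)+C\kappa^2$.
- If $F_1>0$, then $t_1<b_1-a_0$, so its weight is at least $W(\bar t)-C\kappa^2$.
- Both $F_j^+$ and $W(t_j)$ are nondecreasing in $j$. Chebyshev's sum inequality and Jensen's inequality give
$$\sum_{j=2}^cF_j^+W(t_j)\ge W(\bar t)\sum_{j=2}^cF_j^+ .$$

Adding these estimates, and using (B.3), (B.4) and $W(\bar t)\le\kappa$, we obtain

$$\sum_jI_{ij}\ge W(\bar t)D-C\kappa^2\sum_j|F_j|\ge-cG^0\,W(\bar t)\,\bar t(\kappa-q\bar t)-C\kappa^2(Y+\kappa^2).$$

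If $W(\bar t)=0$, this proves (15). Otherwise write $\bar t=\kappa(1-v)/(2q)$ with $0<v\le1$. Then

$$W(\bar t)\,\bar t(\kappa-q\bar t)=\frac{\kappa^3}{8q^2}\,v(1-v^2)\le\frac{\kappa^3}{12\sqrt3\,q^2},$$

which again gives (15). ∎
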